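# Separating Generic Square Convolutive Mixtures Using Only Distinct Spectra

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $d\ge2$ uncorrelated stationary sources with unknown spectral densities, mixed onto $d$ sensors by a finite impulse response filter of known degree $L$. We prove that second order statistics determine a generic mixing filter, up to a scaling and permutation, if and only if no two source spectra are proportional. This is the classical condition for instantaneous mixtures. For convolutive mixtures it was known to suffice for irreducible filters, which have measure zero among square filters when $L\ge1$. We do not assume minimum phase, non-Gaussianity or non-stationarity, and the condition on the spectra does not depend on $L$. Under the same assumptions, the global minimizers of a constrained cross-correlation criterion with finitely many shifts recover the filter, with an error at most linear in the covariance error. For two sources with positive spectra and a generic filter, we find exactly how much longer the demixing filter may be. For three or more autoregressive sources and $L\ge1$, we show that unconstrained decorrelation has non-separating solutions on an open set of mixing filters.

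## 1 Introduction

A microphone in a room records every speaker several times, once directly and again after each reflection. Blind source separation (BSS) asks us to undo this convolutive mixing without knowing the room. The simplest proposal is to filter the recordings until they are uncorrelated. This paper asks when correlations contain enough information, in the basic case of stationary sources and equally many sources and sensors.

### 1.1 A Brief Review

For instantaneous mixtures the answer is classical. An invertible mixing matrix is determined up to a scaling and permutation exactly when no two sources have proportional spectra [1, 15].

For finite impulse response (FIR) mixtures, Hua and Tugnait [8] proved that the same condition suffices when the filter $A(z)$ is *irreducible*, meaning that it has full column rank at every $z\in\mathbb C$. See [7] for algorithms and for limits on what can hold for every filter, and [9] for an extension to equalizable systems. A generic filter with more sensors than sources is irreducible. A generic square filter of degree $L$ is different, because its determinant has $dL$ zeros. These zeros are a real obstacle. With white inputs they can be reflected across the unit circle without changing the output spectrum [12]; see also [5]. With unknown colored inputs, one must also rule out exchanges of zeros between the filter and the sources.

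Square mixtures have been treated by decorrelation since the work of Weinstein, Feder and Oppenheim [18] and of Van Gerven and Van Compernolle [17]. Identifiability results for particular classes of channels, mainly with two inputs, appear in [3, 11, 14]. Another common approach is to use non-stationarity [13]. To our knowledge, none of these results covers generic square filters of arbitrary size and phase with stationary sources whose spectra are merely distinct.

Our starting point is the paper of Hou [6], who minimizes the cross-correlations of the recovered signals and treats noise as an additional source. His convolutive recovery theorem concerns two sources and assumes that a matrix of shifted autocorrelations is invertible [6, Assumption 3.1]. The rows of that matrix consist of flattened Toeplitz matrices, so it has repeated columns whenever $L\ge1$. Deleting the repetitions gives a usable assumption, but one that fails for any fixed pair of ARMA sources once $L$ is large.

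### 1.2 Summary of the Main Contributions

Our main result, Theorem 2.3, gives the exact condition on the sources for every $d\ge2$ and every known $L$. **A generic square FIR mixture is identifiable from second order statistics if and only if no two source spectra are proportional.** For example, Gaussian AR(1) sources with different coefficients determine a generic filter of any given length, including the side of the unit circle on which each zero lies.

For $d\ge3$, the proof differentiates a supposed second solution with respect to the null vectors of the true filter. Each derivative is a rational matrix that is skew with respect to the source spectra. Counting poles shows that there are so many of these matrices that one of them contradicts the distinctness of the spectra.

We also obtain the following results.

- For two sources and a generic filter, every nonsingular decorrelating filter of degree less than $L+p$ separates, where $p\ge1$ is the order of the ratio of the spectra. The bound is sharp for positive spectra (Theorem 3.2).
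- Colored signals with distinct spectra can generically be recovered in the presence of a known number of white noise sources, with one extra sensor for each. If no combination of two source spectra is rational, a generic filter also remains identifiable under additive ARMA noise (Theorem 4.3).
- With distinct spectra and a generic filter, decorrelation gives exact and stable recovery when the demixing filter is constrained to be the adjugate of a filter of degree at most $L$ (Theorem 5.1).
- For $d\ge3$ and $L\ge1$, this constraint cannot in general be replaced by a bound on the length of the demixing filter (Theorem 6.1).

These results concern uniqueness and stability. We do not give a fast algorithm for finding the global minimizer, and our stability constant is not explicit.

### 1.3 Organization of the Paper

Section 2 states the main theorem and reduces it to algebra. Section 3 treats two signals. Section 4 treats three or more signals, completes the proof, and considers noise. Section 5 contains the stability analysis, and Section 6 describes the limits of recovery.

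## 2 Recovery of Square Convolutive Mixtures

### 2.1 Problem Setting

Let $d\ge2$, and let $\mathcal P_L$ be the space of real $d\times d$ polynomial matrices of degree at most $L$. The variable $z$ stands for the unit delay. We observe

$$x(t)=\sum_{l=0}^L A_l\,s(t-l),\qquad A(z)=\sum_{l=0}^LA_lz^l\in\mathcal P_L .$$

A matrix function is *nonsingular* if its determinant is not identically zero. We write

$$H^*(z)=H(1/z)^T,\qquad w=z+1/z .$$

Coefficients are not conjugated, and $H_{ij}^*$ means $H_{ij}(1/z)$. A scalar rational function satisfies $\phi^*=\phi$ exactly when it is a rational function of $w$. The coordinate vectors are $e_1,\dots,e_d$.

A property holds for *generic* $A$ if it holds outside the zero set of a nonzero polynomial in the coefficients of $A$. This polynomial may depend on $L$ and on the source spectra.

### 2.2 Physical Assumptions and the Main Theorem

The first assumption is in force throughout.

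**Assumption 2.1 (Sources).** *The sources are real, centered, jointly weakly stationary, and mutually uncorrelated at all shifts. Each $s_j$ has a spectral density $f_j$ on the unit circle that is not almost everywhere zero.*

With $F=\operatorname{diag}(f_1,\dots,f_d)$, the spectral density of $x$ is $S=AFA^*$. We write $f_i\sim f_j$ if $f_i$ is a nonzero constant multiple of $f_j$. For any diagonal matrix $F$, let $\pi(F)$ be the number of pairs $i<j$ with $f_i\sim f_j$.

**Assumption 2.2 (DistinctSpectra).** $\pi(F)=0$.

A *representation* of $S$ is a pair $(B,G)$ such that $B\in\mathcal P_L$, $G$ is a diagonal spectral density of a real process, and $S=BGB^*$. We impose no genericity on $B$ and no distinctness on $G$.

**Theorem 2.3.** *Suppose Assumption 2.2 holds. Then for generic $A\in\mathcal P_L$, every representation $(B,G)$ of $AFA^*$ satisfies*

$$B=A\Pi\Lambda, \tag{1}$$

*where $\Pi$ is a permutation matrix and $\Lambda$ is a constant invertible diagonal matrix. If Assumption 2.2 fails, then for every nonsingular $A$ there is a representation that is not of this form.*

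By (1), the two-sided filter $B^{-1}$ recovers the sources up to order and volume, with no residual filtering.

### 2.3 Reduction to Rational Spectra

Let $\mathcal F$ be the space of measurable functions $h$ on the unit circle with $h(1/z)=\overline{h(z)}$, modulo null sets. It is a vector space over $\mathbb R(z)$. Its real-valued elements form a vector space $\mathcal F_0$ over $\mathbb R(w)$, which contains every $f_j$.

**Lemma 2.4.** *Let $V$ be the real span of $f_1,\dots,f_d$. For each of the following properties, there is an $\mathbb R(z)$-linear map $\lambda:\mathcal F\to\mathbb R(z)$ that has this property and satisfies $\lambda(\mathcal F_0)\subset\mathbb R(w)$.*

*(a) $\lambda$ is injective on $V$.*

*(b) $\lambda$ vanishes on $\mathbb R(z)$, and every element of $V\cap\ker\lambda$ is rational.*

*Proof.* We have $\mathcal F=\mathcal F_0\oplus(z-1/z)\mathcal F_0$ and $\mathbb R(z)=\mathbb R(w)\oplus(z-1/z)\mathbb R(w)$. Hence every $\mathbb R(w)$-linear functional on $\mathcal F_0$ extends to an $\mathbb R(z)$-linear functional on $\mathcal F$.

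Choose a basis $h_1,\dots,h_n$ of the $\mathbb R(w)$-span of the $f_j$. After rescaling this basis, the coordinates of all the $f_j$ are polynomials in $w$ of degree less than some $D$. Send $h_a$ to $w^{aD}$, and send a complementary subspace to zero. The coordinates of an element of $V$ can be read off from its image, which proves (a). For (b), make the same construction in $\mathcal F_0/\mathbb R(w)$. $\square$

Applying $\lambda$ to each entry of $AFA^*=BGB^*$ gives

$$A\tilde FA^*=B\tilde GB^*,\qquad \tilde F=\lambda(F),\quad \tilde G=\lambda(G). \tag{2}$$

The diagonal matrices $\tilde F$ and $\tilde G$ are rational, and $\tilde F$ does not depend on $A$, $B$ or $G$. They need not be positive, and our uniqueness proofs will not use positivity.

### 2.4 The Zeros of a Generic Filter

Let $\Bbbk\subset\mathbb R$ be a countable field containing the coefficients of the rational spectra under consideration. Call $A\in\mathcal P_L$ *free* if its $d^2(L+1)$ coefficients are algebraically independent over $\Bbbk$. Almost every $A$ is free. Put $M=dL$.

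**Lemma 2.5.** *Let $A$ be free. Then $A_L$ is invertible and $\det A$ has $M$ simple zeros $\alpha_1,\dots,\alpha_M$. The kernel of $A(\alpha_i)$ is spanned by a vector $r_i=(r_{i1},\dots,r_{i,d-1},1)^T$. The $dM$ numbers $\alpha_i$ and $r_{ij}$ are algebraically independent over $\Bbbk$. For every $B\in\mathcal P_L$,*

$$A^{-1}B=Q_0+\sum_{i=1}^M\frac{r_ic_i^T}{z-\alpha_i} \tag{3}$$

*with a constant matrix $Q_0$ and vectors $c_i\in\mathbb C^d$.*

*Proof.* The case $L=0$ is clear. For $L\ge1$, consider $\det A_L$, the discriminant of $\det A$, and the resultant of $\det A$ and $e_d^T\operatorname{adj}(A)(1,\dots,1)^T$. These are integer polynomials in the coefficients of $A$. They are nonzero at $A=D(z)T^{-1}$ if $D\in\mathcal P_L$ is diagonal, $\det D$ has $M$ distinct zeros, and the constant matrix $T$ has no zero in its last row. So they are nonzero at a free $A$. This gives the $\alpha_i$ and $r_i$. The columns of the residue of $A^{-1}$ at $\alpha_i$ are multiples of $r_i$, and $A^{-1}B$ is bounded at infinity. This gives (3).

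For independence, we use the standard fact that a matrix polynomial is determined by its leading coefficient and its spectral data [4]. Suppose that $A'$ has degree $L$ and leading coefficient $A_L$, and that $A'(\alpha_i)r_i=0$ for all $i$. Then $A'A^{-1}$ has no poles and equals $I$ at infinity, so $A'=A$. Thus $A$ is the unique solution of a linear system over the field generated by $\Bbbk$, the $\alpha_i$, the $r_{ij}$ and the entries of $A_L$. This field therefore contains the coefficients of $A$. It has $dM+d^2=d^2(L+1)$ generators over $\Bbbk$, so these generators are algebraically independent. $\square$

**Remark 2.6.** A semialgebraic property that holds for all free $A$ holds for generic $A$. Indeed, its exceptional set is semialgebraic with empty interior, and so lies in an algebraic hypersurface [2]. For fixed rational spectra, the properties to which we apply this remark are first order statements about finitely many real coefficients. They are semialgebraic by the Tarski–Seidenberg theorem [2].

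In particular, the following hold for generic $A$. The matrix $A_L$ is invertible, the $M$ zeros are simple, and (3) holds. No $r_i$ has a zero entry. No $\alpha_i$ is $0$, or a zero or pole of the given rational spectra. Finally, $\alpha_i\alpha_l\ne1$ for all $i$ and $l$.

## 3 Exact Recovery: the Two-Signal Case

In this section $d=2$. A demixing filter $W$ *decorrelates* if $WSW^*$ is diagonal. It *separates* if $WA$ is diagonal or antidiagonal.

**Lemma 3.1.** *Let $\phi\in\mathbb R(w)$ have degree $p\ge1$ in $w$. For generic $A\in\mathcal P_L$, the following holds. If $W\in\mathcal P_{L+p-1}$ is nonsingular and $WA\operatorname{diag}(\phi,1)A^*W^*$ is diagonal, then $W$ separates.*

*Proof.* By Remark 2.6 we may take $A$ free. The matrix $P=WA$ satisfies

$$P_{11}P_{21}^*\,\phi+P_{12}P_{22}^*=0 .$$

Since $P$ is nonsingular, it is diagonal or antidiagonal as soon as one entry vanishes identically. Suppose that no entry does, and set $\rho_j=-P_{j2}/P_{j1}$. Then

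$$\rho_1\rho_2^*=-\phi,\qquad \rho_1\ne\rho_2 .$$

Let $n_j$ be the degree of $\rho_j$ as a rational function of $z$. Let $I_j$ be the set of $i$ for which row $j$ of $P(\alpha_i)$ is nonzero. Row $j$ of $P$ has degree at most $M+p-1$, and it is divisible by $z-\alpha_i$ for each $i\notin I_j$. Therefore

$$n_j\le |I_j|+p-1. \tag{4}$$

Let $K$ be the field generated over $\Bbbk$ by the finite zeros and poles of $\rho_1$ and by its leading constant. Both $\rho_1$ and $\rho_2$ belong to $K(z)$. We estimate the transcendence degree of $K$ in two ways.

Let $\sigma$ be the number of zeros and poles of $\rho_1$ that are transcendental over $\Bbbk$, counted with multiplicity. Since $\phi$ has no such zeros or poles, $\rho_2^*$ also has exactly $\sigma$ of them. The remaining zeros and poles of $\rho_1$ and $\rho_2^*$ must account for the $4p$ zeros and poles of $\phi$ on the Riemann sphere. Hence $4p\le(2n_1-\sigma)+(2n_2-\sigma)$. Together with (4), this gives

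$$\operatorname{trdeg}_\Bbbk K\le\sigma+1\le n_1+n_2-2p+1\le |I_1|+|I_2|-1. \tag{5}$$

On the other hand, $P(\alpha_i)r_i=0$ gives $r_{i1}=\rho_j(\alpha_i)$ for $i\in I_j$. If $i\in I_1\cap I_2$, then $\alpha_i$ is a zero of $\rho_1-\rho_2$ and is algebraic over $K$. So all the numbers $\alpha_i,r_{i1}$ with $i\in I_1\cup I_2$ are algebraic over $K(\alpha_i:i\in I_1\triangle I_2)$. By Lemma 2.5,

$$\operatorname{trdeg}_\Bbbk K\ge2|I_1\cup I_2|-|I_1\triangle I_2|=|I_1|+|I_2| .$$

This contradicts (5). $\square$

If $f_1=\phi f_2$ for some $\phi\in\mathbb R(w)$, define the *order* $p$ of the ratio to be the degree of $\phi$ in $w$. Otherwise put $p=\infty$. Assumption 2.2 says that $p\ge1$.

**Theorem 3.2.** *Let $d=2$ and $p\ge1$. For generic $A\in\mathcal P_L$, every nonsingular decorrelating FIR filter of degree less than $L+p$ separates. If $p<\infty$ and $f_1,f_2>0$ almost everywhere, then every nonsingular $A$ has a nonsingular decorrelating filter of degree at most $L+p$ that does not separate.*

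*Proof.* Let $P=WA$. Decorrelation means that $P_{11}P_{21}^*f_1+P_{12}P_{22}^*f_2=0$. If $p<\infty$, we cancel the nonzero vector $f_2\in\mathcal F$ and apply Lemma 3.1. If $p=\infty$, then $f_1$ and $f_2$ are linearly independent over $\mathbb R(w)$, and hence over $\mathbb R(z)$. Both products then vanish, as in the argument of [6], and $W$ separates.

For the last statement, write $\phi=\phi_1/\phi_2$ with coprime polynomials in $w$. Their ratio is positive almost everywhere on $[-2,2]$ and they have no common zero, so we may take both to be nonnegative there. By the Fejér–Riesz theorem, $\phi_j=h_jh_j^*$ for real polynomials $h_j$ of degree at most $p$. The signals $h_2s_1$ and $h_1s_2$ have equal spectra. Hence

$$W=\begin{bmatrix}1&1\\1&-1\end{bmatrix}\begin{bmatrix}h_2&0\\0&h_1\end{bmatrix}\operatorname{adj}A$$

decorrelates without separating. $\square$

## 4 Exact Recovery: Three or More Signals

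### 4.1 The Transition Matrix Has No Poles

Two representations are related by $Q=A^{-1}B$, which has the form (3). The following proposition is the main step of the paper.

**Proposition 4.1.** *Let $d\ge3$. Let $F$ be diagonal with nonzero entries in $\Bbbk(w)$ that are not all proportional. For $1\le i\le m$, let $\alpha_i\in\mathbb C$ and $r_i=(r_{i1},\dots,r_{i,d-1},1)^T$, where the numbers $\alpha_i,r_{ij}$ are algebraically independent over $\Bbbk$. Suppose that*

$$Q=Q_0+\sum_{i=1}^m\frac{r_ic_i^T}{z-\alpha_i},\qquad c_i\ne0,\qquad QGQ^*=F,$$

*where $Q_0$ is constant, $G$ is diagonal over $\mathbb C(z)$, and $\pi(G)\ge\pi(F)$. Then $m=0$.*

*Proof.* Suppose that $m\ge1$. Both $Q$ and $G$ are nonsingular. By rescaling the columns of $Q$, we may assume that each entry $g_j$ of $G$ is a quotient of monic polynomials.

**Step 1: the zeros of $Q$.** Put $\mathcal A=\{\alpha_1,\dots,\alpha_m\}$. For each point $\zeta\notin\mathcal A$ of the Riemann sphere, let $b(\zeta)\ge0$ be the order of vanishing of $\det Q$ at $\zeta$. The residues of $Q$ have rank one, so $\det Q$ has at most a simple pole at each $\alpha_i$. Hence

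$$\sum_{\zeta\notin\mathcal A}b(\zeta)\le m .$$

Call $\zeta$ *fixed* if $\zeta=\infty$ or $\zeta$ is algebraic over $\Bbbk(\alpha_1,\dots,\alpha_m)$. Call it *movable* otherwise. Both classes are invariant under $\zeta\mapsto1/\zeta$, and a movable point differs from its reciprocal. Call a movable pair $\{\zeta,1/\zeta\}$ *active* if $b(\zeta)+b(1/\zeta)>0$. Let $\nu$ be the number of active pairs.

Let $Z$ consist of all fixed points $\zeta\notin\mathcal A$ with $b(\zeta)>0$, together with one point of each active pair, chosen to minimize $b$. Each omitted partner has $b\ge1$, so

$$\sum_{\zeta\in Z}b(\zeta)\le m-\nu. \tag{6}$$

**Step 2: a large space of skew matrices.** Extend the numbers $\alpha_i,r_{ij}$ to a transcendence basis of $\mathbb C$ over $\Bbbk$. In characteristic zero, derivations extend uniquely to algebraic extensions [10, Ch. VIII]. So each $\partial/\partial r_{ij}$ defines a derivation of the field $\mathbb C$. These derivations span a complex vector space of dimension $(d-1)m$, and they annihilate every finite fixed point.

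Let $\mathcal D$ be the subspace that also annihilates the points of the active pairs. Each pair imposes one linear condition, so $\dim\mathcal D\ge(d-1)m-\nu$.

Extend each $\partial\in\mathcal D$ to $\mathbb C(z)$ by setting $\partial z=0$. It commutes with $*$. By the quotient rule, it preserves the ring $\mathcal O_\zeta$ of rational functions regular at any given point $\zeta$.

We have $\partial F=0$. The matrix $G=Q^{-1}F(Q^*)^{-1}$ is regular and invertible at every movable point outside the active pairs. Thus $\partial$ annihilates all finite zeros and poles of the $g_j$, and our normalization gives $\partial G=0$.

Let $\mathcal Y$ be the space of constant matrices $Y$ with $YG+GY^T=0$. Such a matrix has zero diagonal and one free parameter for each proportional pair of entries of $G$. So $\dim\mathcal Y=\pi(G)$. For $(\partial,Y)\in\mathcal D\oplus\mathcal Y$, define

$$X=(\partial Q+QY)Q^{-1}.$$

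Differentiating $QGQ^*=F$ gives

$$XF+FX^*=0. \tag{7}$$

The linear map $(\partial,Y)\mapsto X$ is injective. Indeed, if $X=0$, then the residue of $\partial Q+QY$ at $\alpha_i$ is

$$(\partial r_i)c_i^T+r_i(\partial c_i^T+c_i^TY)=0 .$$

Since $c_i\ne0$, the vector $\partial r_i$ is a multiple of $r_i$. Its last entry is zero, so $\partial r_i=0$ for every $i$. Hence $\partial=0$, and then $Y=0$. The space $\mathcal X$ of all these matrices $X$ therefore satisfies

$$\dim\mathcal X\ge(d-1)m-\nu+\pi(G). \tag{8}$$

**Step 3: the possible polar parts.** Let $\zeta\in Z$. Put $\tau=z-\zeta$, or $\tau=1/z$ if $\zeta=\infty$. Take a Smith form over $\mathcal O_\zeta$:

$$Q=U\Delta V,\qquad \Delta=\operatorname{diag}(\tau^{\kappa_1},\dots,\tau^{\kappa_d}),\qquad 0\le\kappa_1\le\dots\le\kappa_d .$$

Here $U$ and $V$ are regular and invertible at $\zeta$, and $\sum_j\kappa_j=b(\zeta)$. Since $\partial\tau=0$, we get

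$$X=(\partial U)U^{-1}+U\Delta H\Delta^{-1}U^{-1},\qquad H=(\partial V+VY)V^{-1}.$$

The first term and $H$ are regular at $\zeta$.

Let $\mathcal T_\zeta$ be the space of polar parts of $U\Delta H\Delta^{-1}U^{-1}$ as $H$ ranges over all matrices regular at $\zeta$. It contains the polar part of every $X\in\mathcal X$. Conjugation by $U$ acts bijectively on polar parts, and the $(i,j)$ entry of $\Delta H\Delta^{-1}$ is $\tau^{\kappa_i-\kappa_j}H_{ij}$. Hence

$$\dim\mathcal T_\zeta=\sum_{i<j}(\kappa_j-\kappa_i)\le\sum_{i<j}(\kappa_j+\kappa_i)=(d-1)b(\zeta). \tag{9}$$

Suppose that equality holds and $b(\zeta)\ge1$. Then $\kappa_1=\dots=\kappa_{d-1}=0$. Take $H=\tau^{\kappa_d-1}\eta e_d^T$, where $\eta$ is any constant vector with $\eta_d=0$. With the nonzero row vector $\mu=e_d^TU(\zeta)^{-1}$, we obtain

$$y\mu/\tau\in\mathcal T_\zeta\quad\text{for every column vector }y\text{ with }\mu y=0. \tag{10}$$

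**Step 4: every possible polar part occurs.** At each $\alpha_i$ and each movable point, $F$ is regular and invertible. By (7), $X$ has the same pole order at such a point as at its reciprocal. In addition, $X$ is regular at each $\zeta\notin\mathcal A$ with $b(\zeta)=0$.

Consider the map $\mathcal X\to\bigoplus_{\zeta\in Z}\mathcal T_\zeta$ that takes polar parts. A matrix $X$ in its kernel is regular at all fixed points outside $\mathcal A$. These include the points $1/\alpha_i$, so $X$ is regular on $\mathcal A$ as well. It is regular at one point of each active pair, and therefore at both. Thus $X$ has no poles and is constant. By (7), the kernel has dimension at most $\pi(F)$.

Now (8), (9), (6) and the hypothesis $\pi(G)\ge\pi(F)$ give

$$(d-1)m-\nu\ \le\ \operatorname{rank}\ \le\ \sum_{\zeta\in Z}\dim\mathcal T_\zeta\ \le\ (d-1)\sum_{\zeta\in Z}b(\zeta)\ \le\ (d-1)(m-\nu).$$

Since $d\ge3$, this forces $\nu=0$ and equality throughout. So the map is onto, equality holds in (9) at each point of $Z$, and some $\zeta\in Z$ has $b(\zeta)\ge1$.

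Fix this $\zeta$ and its row vector $\mu$. By (10), for each $y$ with $\mu y=0$ there is an $X\in\mathcal X$ that has polar part $y\mu/\tau$ at $\zeta$ and is regular on $Z\setminus\{\zeta\}$. If $1/\zeta\notin\mathcal A$, this $X$ has no other pole. If $1/\zeta\in\mathcal A$, its only other possible pole is a simple pole at $1/\zeta$.

**Step 5: the contradiction.** Suppose that $f_i\not\sim f_j$. We claim that for the matrices $X$ just constructed,

$$X_{ij},X_{ji}\in\mathbb C(w)\qquad\text{and}\qquad X_{ij}f_j+X_{ji}f_i=0. \tag{11}$$

Put $\ell=w-w(\zeta)$, or $\ell=1$ if $\zeta\in\{0,\infty\}$. Then $z\ell X_{ij}$ and $z\ell X_{ji}^*$ are polynomials of degree at most $2$. Write $f_i/f_j=\phi_1(w)/\phi_2(w)$ in lowest terms, with degree $p\ge1$. The polynomials $z^p\phi_1(w)$ and $z^p\phi_2(w)$ are coprime, and one of them has degree $2p$.

By (7), we have $X_{ij}\phi_2=-X_{ji}^*\phi_1$. Hence there is a polynomial $c$ with

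$$z\ell X_{ij}=c\,z^p\phi_1,\qquad z\ell X_{ji}^*=-c\,z^p\phi_2 .$$

Comparing degrees, either $c=0$, or $p=1$ and $c$ is constant. In both cases (11) follows.

Choose $j$ with $\mu_j\ne0$. Since the spectra are not all proportional, there is an $i$ with $f_i\not\sim f_j$.

*Case 1: $1/\zeta\notin\mathcal A$.* Take $y=\mu_je_i-\mu_ie_j$. Then $X_{ij}$ has exactly one pole, with polar part $\mu_j^2/\tau$. But a function of $w$ has an even number of poles, counted with multiplicity. This contradicts (11).

*Case 2: $1/\zeta\in\mathcal A$.* Now $f_i(\zeta)$ and $f_j(\zeta)$ are finite and nonzero. Taking residues in (11) gives

$$\mu_jf_j(\zeta)\,y_i+\mu_if_i(\zeta)\,y_j=0\qquad\text{whenever }\mu y=0 .$$

The left side is a nonzero linear form in $y$, so it is a nonzero multiple of $\mu$. Therefore the support of $\mu$ is exactly $\{i,j\}$. Since $d\ge3$, there is a third index $l$, and $f_l$ fails to be proportional to at least one of $f_i$ and $f_j$. The same argument, applied to that pair, puts $l$ in the support of $\mu$. This is a contradiction. $\square$

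### 4.2 Proof of the Main Theorem

**Corollary 4.2.** *Let $d\ge2$, and let $F$ be diagonal with nonzero entries in $\mathbb R(w)$ that are not all proportional. For generic $A\in\mathcal P_L$, the following holds. Suppose that $B\in\mathcal P_L$, that $G$ is diagonal and rational, that $BGB^*=AFA^*$, and that $\pi(G)\ge\pi(F)$. Then $P=B^{-1}A$ is constant, and $P_{ij}\ne0$ implies $f_j\sim g_i$.*

*Proof.* Since $A$ and $F$ are nonsingular, so are $B$ and $G$. In particular, $G$ is determined by $A$ and $B$, so Remark 2.6 applies. Put $Q=A^{-1}B$.

For $d\ge3$, take $A$ free and discard the terms of (3) with $c_i=0$. Proposition 4.1 shows that $Q$ is constant.

For $d=2$, apply Lemma 3.1 with $W=\operatorname{adj}B$. It shows that each column of $Q$ has a zero entry. No $r_i$ has a zero entry, so all $c_i$ in (3) vanish, and again $Q$ is constant.

Finally, $PF=GQ^T$ gives $P_{ij}f_j=g_iQ_{ji}$, which proves the last assertion. $\square$

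*Proof of Theorem 2.3.* Suppose that $\pi(F)=0$. Lemma 2.4(a) gives (2), where the entries of $\tilde F$ are nonzero and $\pi(\tilde F)=0$. The condition $\pi(\tilde G)\ge\pi(\tilde F)$ is then automatic. By Corollary 4.2, $B^{-1}A$ is a constant invertible matrix with one nonzero entry in each row. This is (1).

Conversely, suppose that $f_1=c^2f_2$ with $c>0$. Then $s_1+cs_2$ and $s_1-cs_2$ are uncorrelated at all shifts. Using them in place of $s_1$ and $s_2$ gives a representation that is not of the form (1). $\square$

### 4.3 Separating Mixed Signals in a Noisy Environment

Following [6], we may count each noise source as an extra signal and add a sensor for it. Several white noises have proportional spectra, so they cannot be separated from one another. Part (a) below shows that the remaining signals can still be recovered. Part (b) concerns noise added at the sensors.

**Theorem 4.3.** *(a) Suppose that the $f_j$ are not all proportional. For generic $A\in\mathcal P_L$, let $(B,G)$ be any representation with $\pi(G)\ge\pi(F)$. Then $B^{-1}A$ is constant. Each source whose spectrum is proportional to no other is a constant multiple of a component of $B^{-1}x$.*

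*(b) Suppose that no nontrivial real linear combination of two of the $f_j$ is a rational function. For generic $A\in\mathcal P_L$, let*

$$AFA^*+R=BGB^*+R',$$

*where $B\in\mathcal P_L$, $G$ is a diagonal spectral density, and $R,R'$ are arbitrary rational spectral densities of real processes. Then (1) holds.*

*Proof.* For (a), use Lemma 2.4(a). It gives $\pi(\tilde G)\ge\pi(G)\ge\pi(F)=\pi(\tilde F)$, so Corollary 4.2 applies. Suppose that $f_j$ is proportional to no other spectrum. Some row of $B^{-1}A$ is nonzero in position $j$, and by the corollary that row is a multiple of $e_j^T$.

For (b), the map of Lemma 2.4(b) removes $R$ and $R'$. It gives (2), where the entries of $\tilde F$ are nonzero and pairwise non-proportional. Now apply Corollary 4.2. $\square$

For example, take $n\ge1$ signals with pairwise non-proportional, non-constant spectra, together with $d-n$ white noises of arbitrary positive power. For generic $A$, every representation with at least $d-n$ white inputs recovers all $n$ signals. We do not know whether the restriction on $\pi(G)$ in (a) can be removed.

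## 5 Optimization and Stability Analysis

### 5.1 The Optimization Problem

Let $C_n=\mathbb E[x(t)x(t-n)^T]$. For $B\in\mathcal P_L$, write $\operatorname{adj}B=\sum_aW_az^a$ and $v=(\operatorname{adj}B)x$. Let $\Psi(B)$ be the vector of all off-diagonal entries of

$$\mathbb E[v(t)v(t-n)^T]=\sum_{a,b}W_aC_{n-a+b}W_b^T,\qquad |n|\le N .$$

The cross-spectra of $v$ lie in the finite-dimensional space

$$\mathcal V=\operatorname{span}_{\mathbb R}\{z^nf_j:\ |n|\le dL,\ 1\le j\le d\}.$$

We choose $N$ so large that an element of $\mathcal V$ is determined by its Fourier coefficients with $|n|\le N$. This choice does not depend on $A$. For moving average sources of order at most $q$, we may take $N=dL+q$.

Define $\hat\Psi$ in the same way from approximate covariances $\hat C_n$. Their errors may come from sampling, from sensor noise, or from small correlations between the sources. Using Euclidean norms of coefficient vectors, we consider the following version of the problem in [6]:

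$$\begin{aligned}&\text{minimize}&&\|\hat\Psi(B)\|^2\\&\text{subject to}&&B\in\mathcal P_L,\quad\|Be_j\|=1\ \ (1\le j\le d),\quad\|\det B\|\ge b_0 .\end{aligned} \tag{12}$$

### 5.2 Exact and Stable Recovery

Let $\bar A$ be $A$ with its columns normalized, and take $0<b_0\le\|\det\bar A\|$.

**Theorem 5.1.** *Suppose Assumption 2.2 holds. For generic $A\in\mathcal P_L$ there is a constant $C=C(A,F,N,b_0)$ with the following property. If $\|\hat C_n-C_n\|\le\epsilon$ for $|n|\le N+(d-1)L$, then every feasible $B$ with $\|\hat\Psi(B)\|\le\delta$ satisfies*

$$\min_\Pi\|B-\bar A\Pi\|\le C(\epsilon+\delta),$$

*where $\Pi$ ranges over signed permutation matrices. For every global minimizer of (12), the left side is at most $C\epsilon$.*

*Proof.* By Theorem 2.3 and the choice of $N$, the feasible zeros of $\Psi$ are exactly the matrices $\bar A\Pi$. The generic properties listed in Remark 2.6 are unchanged by scaling columns, so we may rescale the sources and assume that $A=\bar A$.

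We show that the derivative of $\Psi$ at $A$ is injective on the directions $\dot B$ tangent to the column normalization. Put $X=A^{-1}\dot B$. Along $A+t\dot B$, the $(i,j)$ cross-spectrum of $v$ has derivative

$$-(\det A)(\det A)^*\,(X_{ij}f_j+f_iX_{ji}^*),\qquad i\ne j,$$

at $t=0$. This function belongs to $\mathcal V$, so it vanishes if $D\Psi(A)\dot B=0$. Applying Lemma 2.4(a), we then get

$$X_{ij}=-(\tilde f_i/\tilde f_j)X_{ji}^* .$$

By (3), the left side can have poles only at the $\alpha_l$. By Remark 2.6, the right side is regular there. So all off-diagonal entries of $X$ are constant. They are zero because $\tilde f_i/\tilde f_j$ is not constant. Since no $r_l$ has a zero entry, (3) shows that the diagonal matrix $X$ is constant. Tangency to the normalization now gives $X=0$.

It follows that $\|B-A\|\le C_1\|\Psi(B)\|$ for feasible $B$ near $A$. Since $\|\Psi(B\Pi)\|=\|\Psi(B)\|$, the corresponding bound holds near each $A\Pi$. Away from these points, $\|\Psi\|$ has a positive lower bound on the compact feasible set. Hence $\min_\Pi\|B-A\Pi\|\le C_2\|\Psi(B)\|$ for all feasible $B$.

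On the feasible set we also have $\|\Psi-\hat\Psi\|\le C_3\epsilon$. This proves the first bound. A global minimizer satisfies $\|\hat\Psi(B)\|\le\|\hat\Psi(A)\|\le C_3\epsilon$, which proves the second. $\square$

## 6 Limits of Second Order Recovery

### 6.1 Unconstrained Decorrelation with Three or More Signals

For $d=2$, every filter in $\mathcal P_L$ is the adjugate of a filter in $\mathcal P_L$, so (12) is ordinary decorrelation. For $d\ge3$, one might try to search over all demixing filters of degree at most $(d-1)L$.

For generic $A$, no shorter filter can isolate a source. Indeed, if a row of $WA$ has exactly one nonzero entry, that entry vanishes at all $M$ points $\alpha_i$, so $\deg W\ge M-L$. We now show that this shortest length can already admit false solutions.

**Theorem 6.1.** *Let $d\ge3$ and $L\ge1$, and let $f_j=|1-\theta_jz|^{-2}$ with distinct $\theta_j\in(-1,1)$. For all $A$ in a nonempty open subset of $\mathcal P_L$, there is a nonsingular $W\in\mathcal P_{(d-1)L}$ such that $WSW^*$ is diagonal and every row of $WA$ has at least two nonzero entries.*

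*Proof.* Let $A^0\in\mathcal P_L$ be diagonal, with $M$ distinct zeros of its determinant in $(-1,1)$. Number them so that $\alpha_1,\alpha_2,\alpha_3$ are zeros of the first, second and third diagonal entry respectively. Take $A$ generic and close to $A^0$. Its zeros remain real and simple. Its unit null vectors $r_i$ are real, are close to coordinate vectors, and have no zero entry.

Put $\Theta=\operatorname{diag}(1-\theta_jz)$ and $y_i=\Theta(\alpha_i)r_i$, so that $\Theta F\Theta^*=I$. It suffices to find a nonsingular $Y\in\mathcal P_{M-1}$ such that

$$YY^*\text{ is diagonal},\qquad Y(\alpha_i)y_i=0\quad(1\le i\le M). \tag{13}$$

Indeed, $W=Y\Theta A^{-1}$ then has no finite poles and has degree at most $M-L$. It satisfies $WSW^*=YY^*$. If a row of $WA=Y\Theta$ had only one nonzero entry, the corresponding entry of $Y$ would have $M$ zeros, which is impossible.

We build $Y$ from the standard paraunitary factors [16]. For a real orthogonal projection $E$ and $\alpha\in(-1,1)$, let

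$$U_{\alpha,E}(z)=(z-\alpha)E+(1-\alpha z)(I-E).$$

Then $U_{\alpha,E}U_{\alpha,E}^*$ is a scalar function times $I$. The matrix $U_{\alpha,E}(\alpha)$ annihilates the range of $E$, and $U_{\alpha,E}$ is invertible at every other point of $(-1,1)$.

Start with $Y_1=I$. For $i=4,\dots,M$ in turn, replace $Y_1$ by $U_{\alpha_i,E_i}Y_1$, where $E_i$ projects onto the line through the current vector $Y_1(\alpha_i)y_i$. The result has degree at most $M-3$ and satisfies the vanishing conditions for $i\ge4$. It depends continuously on $A$ and is diagonal at $A^0$. For $i=1,2,3$, we may therefore choose a unit vector $u_i$ that is parallel to $Y_1(\alpha_i)y_i$ and close to $e_i$.

For a unit vector $\xi\perp u_3$, let $U=U_{\alpha_3,\,I-\xi\xi^T}$. Then $U(\alpha_3)u_3=0$. The inner product of $U(\alpha_1)u_1$ and $U(\alpha_2)u_2$ equals

$$(\alpha_1-\alpha_3)(\alpha_2-\alpha_3)\,u_1^Tu_2+(1-\alpha_1\alpha_2)(1-\alpha_3^2)(\xi^Tu_1)(\xi^Tu_2).$$

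When $A$ is close enough to $A^0$, this expression has opposite signs at admissible vectors $\xi$ near $(e_1+e_2)/\sqrt2$ and $(e_1-e_2)/\sqrt2$. The unit sphere of $u_3^\perp$ is connected because $d\ge3$. So the inner product vanishes for some $\xi$.

Choose an orthogonal matrix $O$ that sends the two resulting orthogonal vectors to multiples of $e_1$ and $e_2$. Then

$$Y=\operatorname{diag}(z-\alpha_1,\,z-\alpha_2,\,1,\dots,1)\,O\,U\,Y_1$$

is nonsingular, has degree at most $M-1$, and satisfies (13). $\square$

### 6.2 The Remaining Hypotheses

**Remark 6.2.** Genericity cannot be dropped from Theorem 2.3. Let $f_j=h_jh_j^*$ for $j=1,2$, with polynomials $h_j$ of degree at most $L$, and let $A=\operatorname{diag}(h_2,h_1)$. Then $S$ is a scalar function times $I$. So $(OA,F)$ is a representation for every constant orthogonal matrix $O$.

**Remark 6.3.** Distinct spectra do not suffice for all $L$ when there are more sources than sensors. Take $n>d$ moving average sources of order one, and let $A$ be a $d\times n$ filter. The polynomial map $A\mapsto AFA^*$ goes from a space of dimension $nd(L+1)$ to one of dimension $d^2(L+1)+d(d+1)/2$. By the constant rank theorem, its fiber through a generic $A$ has dimension greater than $n$ once $L$ is large. Scalings and permutations account for only $n$ dimensions.

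Together with [8], Theorem 2.3 therefore gives a complete answer for $d\ge2$ sensors. Distinct spectra guarantee generic identifiability at every filter length exactly when the number of sources is at most $d$.
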